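# A Short Solution of the Perimeter-defense Game on Convex Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the planar game in which a defender, confined to the perimeter of a compact convex region, tries to intercept an intruder that is no faster than itself. Shishika and Kumar found the barrier of this game by differentiating a candidate value function and analyzing the motion along two singular surfaces. We give a simpler proof, which assumes no smoothness of the perimeter. Once the perimeter is unrolled onto a line, the positions from which the defender can answer every attack form an interval. By the triangle inequality, its endpoints move no faster than the defender. A defender inside the interval wins by chasing the midpoint. Otherwise the intruder wins by repeatedly pushing the nearer endpoint away from the defender. The same argument gives the value of the game when the payoff is the distance between the players at breaching, with an $\varepsilon$-optimal strategy for the intruder. It also solves the game with two defenders and one intruder.

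## 1 Introduction

Guarding a region against an intruder is one of the original problems of differential game theory [7]. For convex targets and defenders that move freely, geometric solutions have been studied through the Hamilton–Jacobi–Isaacs equation [4, 9]. In the perimeter-defense game the defender must stay on the boundary of the target, so it has to decide which way to go around.

Circular perimeters were treated in [11, 14]. Shishika and Kumar [12] extended the solution to arbitrary convex shapes, for an intruder no faster than the defender. Their main result [12, Theorem 1] states that the barrier of the one vs. one game is the zero level set of an explicit function $V$. This barrier and its two vs. one counterpart underlie the team strategies of [13].

The proof in [12] is the only one we know for general convex shapes. It differentiates the two branches of $V$ along trajectories, treating smooth points and corners separately. It then uses a stability argument on one singular surface and a discussion of switching and chattering on the other.

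A different tool comes from the game of cops and robbers. Aigner and Fromme [1] guard a shortest path by following a *shadow* of the robber, and continuous versions of this idea appear in [2, 3, 6]. González Hermosillo de la Maza and Mohar [5] consider the set of all possible shadows, which they call the *wide shadow*. They show that on an isometric path it is nonempty and moves no faster than the robber. On a line, its endpoints are given by the Lipschitz extension formulas of McShane and Whitney [10, 15].

We apply this tool after unrolling the perimeter, and observe that $V$ is the signed distance from the defender to the wide shadow. Both winning strategies then follow from the speed limit on the two endpoints. No derivative of $V$ is taken, and neither corners nor singular surfaces need an analysis of their own. The breaching points and the directions of motion are those of [12]. Our intruder updates its heading at discrete times, in the manner of [8], and finishes with a short dash.

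For a compact convex target and an intruder no faster than the defenders, the paper provides (i) a self-contained proof of the barrier theorem; (ii) the value of the game for the safe-distance payoff; and (iii) the same two results for two defenders. These results were stated in [12], and our contribution is the proof. We do not treat the distance-to-barrier payoff or the multi-intruder policies of [12].

Section 2 sets up the game. Section 3 treats one defender, and Section 4 treats two.

## 2 Problem formulation

The target $\mathcal T\subset\mathbb R^2$ is compact and convex, with nonempty interior and perimeter length $L$. Let $\gamma:\mathbb R\to\partial\mathcal T$ be the $L$-periodic arc-length parameterization in the counter-clockwise (ccw) direction.

The defender is at $\gamma(s_D(t))$, where $s_D$ is real-valued and $1$-Lipschitz. The intruder starts outside $\mathcal T$ and follows a $\nu$-Lipschitz path $\mathbf x(t)$, where $0<\nu\le1$. A strategy may use the positions observed up to the present time. It *guarantees* an outcome if that outcome occurs against every admissible path of the opponent.

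The game ends at the first time $t_F$ at which the intruder touches $\mathcal T$, say at $\gamma(s_B)$. The *safe distance* $P$ is the distance along the perimeter from this point to the nearest defender at time $t_F$. We set $P=0$ if the intruder never arrives. The intruder wins if $P>0$. Otherwise it is captured or kept out forever, and the defense wins.

**Problem.** Determine the barrier, that is, which initial states are won by each side, and give winning strategies.

## 3 One vs. One Game

We first construct the interval that describes the game. We then obtain the winning regions and the value from it.

### 3.1 Geometries

Let $\Pi$ be the nearest-point projection onto $\mathcal T$. A *lifted position* is a pair $p=(\mathbf x,\sigma)$ with $\mathbf x\notin\operatorname{int}\mathcal T$, $\sigma\in\mathbb R$ and $\gamma(\sigma)=\Pi(\mathbf x)$. Along a path we choose $\sigma$ continuously, so that it records the turns made around the target. We identify $s\in\mathbb R$ with the lifted position $(\gamma(s),s)$. This unrolls the perimeter onto a line.

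Consider paths of speed at most $\nu$ that avoid $\operatorname{int}\mathcal T$ but may touch the perimeter. Since $\mathcal T$ is convex, $\Pi$ is $1$-Lipschitz, so $\sigma$ changes at rate at most $\nu\le1$ along such a path. Let $\tau(p,q)$ be the least time in which such a path leads from $p$ to $q$. The minimum exists by the Arzelà–Ascoli theorem. Then $\tau$ is a metric, and

$$\tau(s,s')\ge|s-s'|\qquad(s,s'\in\mathbb R).\tag{1}$$

For $\mathbf x\notin\mathcal T$, let $\mathcal S_d\subset\mathbb R$ be the set of lifted points at which straight runs from $p$ first touch $\mathcal T$. It is a closed interval of length less than $L$, and it covers the arc seen from $\mathbf x$ between the two tangent lines. Write $\rho(s)=\|\gamma(s)-\mathbf x\|$. For $s\in\mathcal S_d$ we have $\tau(p,s)=\rho(s)/\nu$.

**Lemma 1.** *Let $\mathbf x\notin\mathcal T$. For each $s\in\mathbb R$ there is $s'\in\mathcal S_d$ with $\tau(p,s)\ge\rho(s')/\nu+|s-s'|$.*

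*Proof.* Take a fastest path from $p$ to $s$, and let $s'$ be its first contact with the perimeter. Before this contact the path is straight. Otherwise a short piece, lying in a disc disjoint from $\mathcal T$, could be replaced by its chord, saving time without changing the lifted endpoints. Thus $s'\in\mathcal S_d$, and (1) applies to the rest of the path. ∎

A defender on the line can reach every $s$ no later than the intruder exactly when it lies in $[a,b]$, where

$$a(p)=\sup_{s\in\mathbb R}\big(s-\tau(p,s)\big),\qquad b(p)=\inf_{s\in\mathbb R}\big(s+\tau(p,s)\big).$$

This interval is the wide shadow of the intruder. Its midpoint is $m=(a+b)/2$.

**Definition 1.** The *left breaching point* $s_L$ is a maximizer of $s-\rho(s)/\nu$ on $\mathcal S_d$. The *right breaching point* $s_R$ is a minimizer of $s+\rho(s)/\nu$ on $\mathcal S_d$.

**Lemma 2.**

1. *We have $a\le b$ everywhere, and $a=b=s$ at a perimeter point $s$.*
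2. *Along any intruder path, $a$, $b$ and $m$ are $1$-Lipschitz in time.*
3. *For $\mathbf x\notin\mathcal T$, we have $a=s_L-\rho(s_L)/\nu$ and $b=s_R+\rho(s_R)/\nu$. A straight run at full speed to $s_L$ increases $a$ at rate $1$. Such a run to $s_R$ decreases $b$ at rate $1$.*

*Proof.* By (1), $s-s'\le\tau(p,s)+\tau(p,s')$ for all $s,s'$. Hence $a\le b$, and both are finite. At $p=s$ the definitions also give $a\ge s\ge b$. This proves part 1.

Part 2 holds because each $\tau(p(t),s)$ is $1$-Lipschitz in $t$.

The formulas in part 3 follow from Lemma 1. Running toward $s_L$ for time $t$ raises $s_L-\tau(p,s_L)$ by $t$. So $a$ rises by at least $t$, and by part 2 it rises by exactly $t$. The run to $s_R$ is symmetric. ∎

Adding $L$ to $\sigma$ adds $L$ to $a$, $b$ and $m$. Choose the lift of the defender so that $\theta=m-s_D$ lies in $[0,L)$, and define

$$g_L=a-s_D,\qquad g_R=s_D+L-b,\qquad V=\min\{g_L,g_R\}.\tag{2}$$

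The *gaps* $g_L$ and $g_R$ separate the defender from the interval in the two directions around the perimeter. Equivalently,

$$V=\min\{\theta,L-\theta\}-\tfrac12(b-a).$$

Thus $V$ is a continuous function of the physical state, and $V\le0$ exactly when $s_D\in[a,b]$ modulo $L$.

The rest of this subsection checks that (2) is the function $V$ of [12]. The strategies do not depend on this check.

The *approach angle* $\phi(s)\in[0,\pi]$ is the angle between $\gamma(s)-\mathbf x$ and the tangent at $s$, with one-sided values at corners. As $s$ increases through $\mathcal S_d$, the first vector turns strictly clockwise and the second turns weakly ccw, so $\phi$ strictly decreases. Since $\rho'=\cos\phi$, the function $\rho$ is strictly convex on $\mathcal S_d$. Hence $s_L$ and $s_R$ are unique. They are the points where $\phi$ passes $\cos^{-1}\nu$ and $\pi-\cos^{-1}\nu$, as in [12].

That paper sets

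$$J_L^*=\big((s_L-s_D)\bmod L\big)-\frac{\rho(s_L)}\nu,\qquad J_R^*=\big((s_D-s_R)\bmod L\big)-\frac{\rho(s_R)}\nu .$$

It cuts the exterior of $\mathcal T$ along the two *singular surfaces* on which $J_L^*=J_R^*$. The *afferent* surface starts at the defender, and the *dispersal* surface starts at the opposite point of the perimeter. Its function $V$ is $J_L^*$ in the *left region*, on the ccw side of the defender, and $J_R^*$ elsewhere.

**Lemma 3.** *Let $\mathbf x\notin\mathcal T$. Then $J_L^*=J_R^*$ exactly when $\theta\in\{0,L/2\}$. The function (2) equals $J_L^*$ for $\theta\le L/2$ and $J_R^*$ for $\theta\ge L/2$.*

*Proof.* Put $\ell=s_L-s_R$ and $\Delta=(\rho(s_L)-\rho(s_R))/\nu$. We claim that

$$s_L-m=\tfrac12(\ell+\Delta)\quad\text{and}\quad m-s_R=\tfrac12(\ell-\Delta)\quad\text{lie in }[0,L/2).\tag{3}$$

Definition 1 gives $|\Delta|\le\ell$, so it suffices to show $|\Delta|<L-\ell$ when $\ell>0$. The triangle with vertices $\mathbf x,\gamma(s_L),\gamma(s_R)$ is then nondegenerate and contains the arc $[s_R,s_L]$. Its two sides from $\mathbf x$ meet that arc at angles of at least $\cos^{-1}\nu$, so both base angles are at least $\cos^{-1}\nu$. Let $c\le L-\ell$ be the length of the base. Projecting onto the side from $\mathbf x$ to $\gamma(s_L)$ gives $\rho(s_L)<\rho(s_R)+\nu c$. The symmetric inequality also holds, so $|\Delta|<c$, which proves (3).

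If $\theta\le L/2$, then (3) gives $s_L-s_D\in[0,L)$, so $J_L^*=g_L=V$. If $\theta\ge L/2$, it gives $s_D+L-s_R\in[0,L)$, so $J_R^*=g_R=V$. If $\theta=0$, it gives $J_R^*=m-b=a-m=J_L^*$. Finally, $J_L^*-J_R^*\equiv2\theta\pmod L$, so equality is impossible unless $\theta\in\{0,L/2\}$. ∎

Since $m=s$ at a perimeter point $s$, the afferent surface is $\theta=0$, the dispersal surface is $\theta=L/2$, and the left region is $0<\theta<L/2$. The two definitions of $V$ therefore agree.

### 3.2 Winning Regions

Let $V_0$ be the initial value of $V$. We choose the lifts as in (2) at time $0$ and continue them along the play. By Lemma 2, each gap is $2$-Lipschitz in time.

**Lemma 4.** *Let $V_0>0$ and $0<\delta<V_0/4$. The intruder guarantees $P\ge V_0-4\delta$ by moving at full speed and deciding as follows at the times $0,\delta,2\delta,\dots$*

- *If $\operatorname{dist}(\mathbf x,\mathcal T)\le\nu\delta$, dash to the nearest point of $\mathcal T$.*
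- *Otherwise run straight for time $\delta$, toward $s_L$ if $g_L\le g_R$ and toward $s_R$ if not.*

*Proof.* During a run, one endpoint of $[a,b]$ moves inward at rate $1$. The other endpoint and the defender move at rate at most $1$. Hence the gap that was smaller at the start of the run does not decrease, and neither does the sum $g_L+g_R=L-(b-a)$.

The sum therefore stays at least $2V_0$. So the larger gap is at least $V_0$ when a run starts, and at least $V_0-2\delta$ when it ends. By induction, both gaps are at least $V_0-2\delta$ after every run.

Each run covers the length $\nu\delta$ toward a point of $\mathcal T$. Since $\operatorname{dist}(\cdot,\mathcal T)$ is convex, the run multiplies this distance by at most $1-\nu\delta/C$, where $C=\operatorname{dist}(\mathbf x(0),\mathcal T)+\operatorname{diam}\mathcal T$. The dash thus begins after finitely many runs.

The dash takes time at most $\delta$, so both gaps are at least $V_0-4\delta>0$ on arrival. There $a=b=s_B$, and the gaps are the lengths of the two arcs between the players. ∎

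**Lemma 5.** *The defender guarantees $P\le\max\{V_0,0\}$ as follows. It moves at full speed toward $\gamma(m)$, in the direction that is initially shorter, until it meets this point. From then on it stays at $\gamma(m)$.*

*Proof.* Staying at $\gamma(m)$ is admissible because $m$ is $1$-Lipschitz. Suppose that the intruder arrives. Then $a=m=s_B$ at time $t_F$, so $P=0$ if the defender has met the midpoint by that time.

Otherwise, assume by symmetry that $\theta\le L/2$ initially, so that $V_0=g_L$. The defender has then moved ccw at speed $1$ throughout, with $s_D<m$. Hence $g_L=a-s_D$ has not increased, and $0<s_B-s_D(t_F)\le V_0$. ∎

Lemmas 4 and 5 give the barrier theorem, and Lemma 3 identifies it with [12, Theorem 1].

**Theorem 1.** *Let $\mathcal T\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $0<\nu\le1$. The intruder has a winning strategy from every state with $V>0$, and the defender has one from every state with $V\le0$. Thus the barrier of the game of kind is $\{V=0\}$.*

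**Remark 1.** The motion in Lemma 5 is that of the defender's feedback law in [12], which is $\dot s_D=1$ in the left region and $\dot s_D=-1$ elsewhere. Staying at $m$ is the sliding motion of this law on the afferent surface. If the game starts on the dispersal surface, either direction may be used.

### 3.3 Optimality of the Strategies

The bounds in Lemmas 4 and 5 meet as $\delta\to0$, so they also solve the game of degree.

**Theorem 2.** *Under the assumptions of Theorem 1, the game with payoff $P$ has the value $\max\{V,0\}$. The strategy of Lemma 5 is optimal. When $V>0$, the strategy of Lemma 4 is within $4\delta$ of optimal.*

The intruder's law in [12] uses the headings of Lemma 4 with no sampling and no dash. The theorems above do not need that law, but we record why it works when $\nu<1$.

**Remark 2 (Unsampled feedback).** Let $\nu<1$ and $V_0>0$, and let $\mathbf e_L,\mathbf e_R$ be the unit vectors from $\mathbf x$ toward the breaching points. Suppose that, almost everywhere, $\dot{\mathbf x}/\nu$ is $\mathbf e_L$ when $g_L<g_R$, is $\mathbf e_R$ when $g_R<g_L$, and is a convex combination of the two when $g_L=g_R$. Then the intruder arrives with $P\ge V_0$.

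Indeed, $\phi$ passes $\cos^{-1}\nu>0$ at $s_L$. So some support line at $\gamma(s_L)$ makes this angle with $\mathbf e_L$ and has $\mathbf x$ strictly on its outer side. The point $\gamma(s_L)$ therefore remains visible from all $\mathbf y$ near $\mathbf x$, and there $a\ge s_L-\|\gamma(s_L)-\mathbf y\|/\nu$, with equality at $\mathbf y=\mathbf x$. Hence $\dot a=\mathbf e_L\cdot\dot{\mathbf x}/\nu$ almost everywhere, and likewise $\dot b=-\mathbf e_R\cdot\dot{\mathbf x}/\nu$.

Where the gaps differ, the smaller one thus has a nonnegative derivative. Almost everywhere on the set of times where they agree, $2\dot V=\dot a-\dot b=1+\mathbf e_L\cdot\mathbf e_R\ge0$. So $V$ never decreases. The support line also gives $\operatorname{dist}(\mathbf x,\mathcal T)\ge\sqrt{1-\nu^2}\,\rho(s_L)$, and the same holds for $s_R$. By convexity, this distance falls at rate at least $\nu\sqrt{1-\nu^2}$, so the intruder arrives.

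### 3.4 Special Cases

Let $\mathcal T$ be a disc of radius $R$. Let the intruder be at distance $d$ from the center, at polar angle $\psi\in[-\pi,\pi]$ from the defender. By symmetry $m=\sigma$, and the line from $\mathbf x$ to $\gamma(s_L)$ passes at distance $\nu R$ from the center. Lemma 2 then gives

$$V=R\big(|\psi|-F(d)+F(R)\big),\qquad F(d)=\sqrt{\Big(\frac d{\nu R}\Big)^2-1}-\cos^{-1}\frac{\nu R}d .$$

This is the formula of [11], in units of length.

Polygons with $\nu=1$ explain two places where we depart from [12]. First, the unsampled law can fail to arrive. Take $\mathcal T=[-1,1]\times[-2,0]$, a defender resting at $(0,-2)$, and an intruder at $(0,h)$ with $0<h\le1$. Then $V=5-\sqrt{1+h^2}>0$, and the breaching points are the two upper corners. The unsampled law slides down the axis with $\dot h=-h/\sqrt{1+h^2}$, so $h$ never reaches $0$. The dash in Lemma 4 removes this difficulty.

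Second, we have taken the left region as it is defined in [12], through the singular surfaces. The three-case membership test that follows that definition is not always equivalent to it. Take a unit equilateral triangle, with the intruder on its axis just beyond the vertex $s=0$, and let $s_D=-3/4$. Then $s_L=1$, $s_R=-1$ and $\theta=3/4$, so the intruder is in the left region and $V$ is close to $3/4$. None of the three cases holds, and the test would select $J_R^*<0$. The condition $0<\theta<L/2$ can be used in its place.

## 4 Two vs. One Game

The same midpoint handles two defenders, and here the intruder needs only one straight run.

### 4.1 Geometries

Label and lift the defenders so that their initial positions satisfy $s_i\le m\le s_j\le s_i+L$. This selects the region between their afferent surfaces that contains the intruder. Put $f(s)=\min\{s-s_i,\,s_j-s\}$ and

$$V_{ij}=\sup_{s\in\mathbb R}\big(f(s)-\tau(p,s)\big)=\max_{s\in\mathcal S_d}\big(f(s)-\rho(s)/\nu\big).\tag{4}$$

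The second equality follows from Lemma 1, because $f$ is $1$-Lipschitz.

The function maximized on the right is the minimum of two concave functions. They peak at $s_L$ and $s_R$, where $s_R\le s_L$. The first is the smaller one for $s<s_{\rm mid}=(s_i+s_j)/2$, and the second is the smaller one for $s>s_{\rm mid}$. Hence

$$V_{ij}=\begin{cases}a-s_i&\text{if }s_L<s_{\rm mid},\\ s_j-b&\text{if }s_R>s_{\rm mid},\\ \tfrac12(s_j-s_i)-\rho(s_{\rm mid})/\nu&\text{otherwise.}\end{cases}$$

This is the function $V_{ij}$ of [12], with the comparisons made on the unrolled perimeter.

### 4.2 Winning Regions and Optimality

**Theorem 3.** *Under the assumptions of Theorem 1, the game with two defenders, one intruder and payoff $P$ has the value $\max\{V_{ij},0\}$, and both sides have optimal strategies. In particular, the intruder wins exactly when $V_{ij}>0$.*

*Proof.* If $V_{ij}>0$, the intruder runs straight to a maximizer $s_B\in\mathcal S_d$ in (4), which lies in $(s_i,s_j)$. No lift of either defender lies in this open interval, so both start at arc distance at least $f(s_B)$ from $\gamma(s_B)$. The run takes time $\rho(s_B)/\nu$, and hence $P\ge V_{ij}$.

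The defenders use the pincer movement of [12]. They move with velocities $1$ and $-1$ until one of them meets $m$, and that one then stays at $m$. If this happens by time $t_F$, then $P=0$. Otherwise $s_i+t_F<s_B<s_j-t_F$. Since $t_F\ge\tau(p,s_B)$, we obtain $P\le f(s_B)-t_F\le V_{ij}$. ∎

## 5 Conclusion

For a convex target and an intruder no faster than the defender, the one vs. one game is decided by a single interval on the unrolled perimeter. Its endpoints move at speed at most $1$, the intruder can drive either one inward at exactly that speed, and the interval shrinks to the breaching point on arrival. These three facts give the barrier and the safe-distance value. Chasing the midpoint of the same interval from both sides is optimal for two defenders.
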